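# Trading Roll-Outs for Iterations in Sample-Based Learning Model Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sample-based Learning Model Predictive Control (LMPC) uses the convex hull of noisy closed-loop trajectories as its safe set. We ask whether many iterations can compensate for few roll-outs per iteration, although each iteration changes the policy that generates the data. We assume bounded states, roll-outs of bounded length, and i.i.d. disturbances with a density bounded above and below on a convex body in $\mathbb R^n$, $n\ge2$. First, we bound the probability of leaving the safe set, averaged over $J$ iterations of $R$ roll-outs. However the policies and initial states are chosen from past data, this probability is $O((JR)^{-2/(n+3)})$. If the disturbance set is a polytope, it is $O((JR)^{-1/2})$ in every dimension. Afterwards, we show that the sample-based Q-function behaves in the opposite way. For fixed $R$, a fixed initial state and bounded costs, its value at that state asymptotically becomes a lower bound on the realized cost. Finally, we give an example, with an input bound of order $1/J$, on which the LMPC attains the first rate for ellipsoids and the second for polytopes whenever $J\ge\max\{R,2\}$.

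## I. Introduction

An LMPC improves over repeated executions of a task by reusing stored trajectories. These define *i*) a *safe set*, which serves as terminal constraint, and *ii*) a *Q-function*, which serves as terminal cost [2]. For linear systems with additive disturbances, Rosolia and Borrelli [1] proposed to store $R$ noisy simulations, or "roll-outs", at each iteration. The closed loop leaves the resulting safe set with some probability $\epsilon$, and the Q-function fails to decrease with some probability $\gamma$. In [1] both are estimated numerically at the first iteration, for $R=100$ and $R=1000$.

However, the controller keeps the data of all iterations. It is therefore natural to ask whether $R$ has to be large at all, or whether the iterations can do the sampling. The difficulty is that the data are dependent. Each policy is computed from the earlier samples, and exploration pushes each iteration toward the edge of the known region.

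Later LMPC designs do not address this question. In [3] the authors recover invariance by storing predicted robust reachable sets. In [4] the guarantees are proved for exact reachable sets, while the experiments use $R=5$.

Sets estimated from independent samples are well understood, and finite-sample guarantees for reachable sets are given in [5], [6]. The hull of $M$ independent uniform points misses a probability of order $(\log M)^{n-1}/M$ in a polytope and $M^{-2/(n+1)}$ in a smooth body [7]. The latter rate is an upper bound for all bounded densities [8].

A point outside the hull of its predecessors is called a *convex record*. In [9] the authors count convex records for independent points and for random walks. Hulls of perturbed points whose centers are fixed in advance are studied in [10]. Centers chosen from past data belong to smoothed online learning [11], where the closest result is due to Block, Rakhlin and Shetty [12]. They bound the mistakes of empirical risk minimization, of which the convex hull is an instance, by roughly the square root of $M$ times the complexity of the class. Convex sets shatter on the order of $M^{(n-1)/(n+1)}$ out of $M$ uniform points in a ball, so this gives at best $M^{n/(n+1)}$ records.

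In this work we improve that bound to $M^{(n+1)/(n+3)}$, and to $\sqrt M$ for polytopic disturbances, with no logarithmic factors. Under Assumptions 1–2 below, we show that: *i*) the average exit probability vanishes as $J$ grows, even if $R=1$; *ii*) for polytopic disturbances the exponent does not depend on the dimension; *iii*) for $J\ge R$, the slowest rate occurs exactly when the boundary of the disturbance set has positive curvature on a set of positive area; and *iv*) in this range the LMPC of [1], with its own exploration rule, attains both rates on a suitable system. We also show that, for a repeated task with bounded costs, iterations do not replace roll-outs for the Q-function.

Our proofs borrow several ideas. Parallel bodies were used for convex approximation in [13], and their volume was used as a potential in [14]. Macbeath regions are a standard tool for random polytopes [7]. In one dimension, records under a drift are studied in [15], and square-root laws appear in [12], [16].

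## II. Problem Definition

Let the state $x_k\in\mathbb R^n$, $n\ge2$, evolve as
$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad w_k\in\mathcal W,\tag{1}$$
with constraints $x_k\in\mathcal X$, $u_k\in\mathcal U$ and stage cost $h\ge0$. The goal set $\mathcal O$ is nonempty, compact and robustly invariant under a feedback $u=Kx$. In particular, it contains a translate of $\mathcal W$.

Iteration $j$ consists of $R$ roll-outs of a policy $\pi^j$ from an initial state $x_0^j$. The sample-based convex safe set of [1] is
$$\widetilde{\mathcal{CS}}^j=\operatorname{conv}\big(\mathcal O\cup\{\text{states visited in iterations }1,\dots,j\}\big).$$

Let $\mathcal F^j$ be the set of states from which some feedback law satisfies the constraints and is in $\widetilde{\mathcal{CS}}^{j-1}$ after $N$ steps, for all disturbances. The LMPC minimizes a worst-case cost over these laws and applies the first input. It explores along a unit vector $e$ by choosing
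$$x_0^j=s_je,\qquad s_j=\max\{s: se\in\mathcal F^j\}.\tag{2}$$
If its problem becomes infeasible, it may end the roll-out or apply any input in $\mathcal U$. Our upper bounds do not use these details, only the following assumptions.

**Assumption 1.** The disturbances are i.i.d. with density $\rho$ supported on a convex body $\mathcal W$, which contains the origin in its interior. On $\mathcal W$ we have $0<\rho_-\le\rho\le\rho_+$.

**Assumption 2.** The state $x_0^j$, the policy $\pi^j$ and the rule that ends a roll-out are measurable functions of the data from iterations $1,\dots,j-1$. This rule looks only at the states visited so far in the roll-out, and it allows at most $T$ steps. The set $\mathcal O$ and all visited states lie in $D\mathbb B$, where $\mathbb B$ is the Euclidean unit ball.

A *test roll-out* is an additional roll-out of iteration $j$, which uses fresh disturbances and is not stored. Our goal is to estimate
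$$\epsilon^j=\Pr\big(\text{the test roll-out leaves }\widetilde{\mathcal{CS}}^j\big),\qquad \bar\epsilon=\frac1J\sum_{j=1}^J\epsilon^j,$$
where the probability is over both stored and test data. We count failures per roll-out, whereas [1] counts them per state.

We write $\sigma_P(\nu)=\max_{x\in P}\nu^\top x$. The letters $c,C$ denote positive constants, which may change between lines and depend only on $n,\mathcal W,\rho_\pm,D,T$. By Steiner's formula, every compact convex $P\subseteq D\mathbb B$ satisfies
$$\operatorname{vol}(P+b\mathbb B)-\operatorname{vol}(P+a\mathbb B)\le C(b-a),\qquad 0\le a\le b\le D.\tag{3}$$
The generalized Gauss curvature $\kappa$ exists almost everywhere on $\partial\mathcal W$. We call $\mathcal W$ *curved* if $\kappa>0$ on a set of positive area. Ellipsoids are curved and polytopes are not.

## III. Sample-Based Convex Safe Set

In this section we bound $\bar\epsilon$ from above. First, we reduce the problem to counting convex records. Afterwards, we prove two deterministic estimates on the growth of a convex hull. Finally, we combine them with Assumption 1.

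### A. Convex Records

Fix $\bar y$ with $\bar y+\mathcal W\subseteq\mathcal O$. Pad each stored roll-out to exactly $T$ steps with dummy states $\bar y+w$, using fresh disturbances. List the $M=JRT$ non-initial states in order, one roll-out after another, as
$$y_t=\bar y_t+w_t,\qquad t=1,\dots,M.$$
Here $\bar y_t$ is a function of $w_1,\dots,w_{t-1}$. Define
$$\mathcal C_t=\operatorname{conv}(\mathcal O\cup\{y_1,\dots,y_t\}),\qquad Z=\#\{t\le M: y_t\notin\mathcal C_{t-1}\}.$$

**Proposition 1.** *Under Assumptions 1–2, $\bar\epsilon\le \mathbb E[Z]/(JR)$.*

*Proof.* Fix a stored roll-out of iteration $j$, and let $\mathcal C$ be the hull $\mathcal C_t$ just before it starts. The set $\widetilde{\mathcal{CS}}^j$ contains $\mathcal C$ and $x_0^j$. Thus a test roll-out that leaves $\widetilde{\mathcal{CS}}^j$ has a non-initial state outside $\mathcal C$. Given the preceding data, the stored and the test roll-out have the same distribution. Hence the stored one has such a state with probability at least $\epsilon^j$, and the first such state is a record. Summing over the $JR$ roll-outs gives the claim. ∎

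### B. Growth of the Hull

The next proposition limits how often a sequence can step far outside its own hull. The square roots in the bound are what removes all logarithms from Theorem 2.

**Proposition 2.** *Let $L_1\ge\dots\ge L_n\ge1$ and $p_1,\dots,p_m\in\prod_k[-L_k,L_k]$. Assume that each $p_i$, $i\ge2$, is at distance at least $1$ from $P_{i-1}=\operatorname{conv}\{p_1,\dots,p_{i-1}\}$. Then*
$$m\le C\,L_1\sqrt{L_2\cdots L_n}.$$

*Proof.* Let $V_k$ be the span of the first $k$ coordinate vectors, and define
$$E=\mathbb B+\sum_{k=2}^nL_k(\mathbb B\cap V_k).$$
The $k$th coordinate of a point of $E$ is at most $nL_k$ in absolute value. Therefore $\operatorname{vol}(P_m+E)\le(2n+2)^nL_1\cdots L_n$. It suffices to show that each new point increases $\operatorname{vol}(P_i+E)$ by at least $c\sqrt{L_2\cdots L_n}$.

Choose a unit vector $\nu$ with $\nu^\top p_i\ge\sigma_{P_{i-1}}(\nu)+1$. For $k=2,\dots,n$, choose a unit vector $f_k\in V_k$ orthogonal to $\nu,f_2,\dots,f_{k-1}$. This is possible because these are $k-1$ linear conditions. Let $g_k$ be the normalized projection of $\nu$ on $V_k$, with $g_k=0$ if the projection vanishes. Then $g_k\perp f_k$ and $\sigma_E(\nu)=1+\sum_{k\ge2}L_k\nu^\top g_k$.

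Consider the box of points
$$z=t_1\nu+\sum_{k=2}^n\Big[\Big(L_k-\frac1{2n}\Big)g_k+t_kf_k\Big],\qquad \frac12\le t_1\le1,\quad t_k^2\le\frac{L_k}{2n}.$$
It lies in $E$, since $(L_k-\frac1{2n})^2+\frac{L_k}{2n}\le L_k^2$. Its points satisfy
$$\nu^\top z\ge\sigma_E(\nu)-\frac12-\frac{n-1}{2n}>\sigma_E(\nu)-1.$$
Hence its translate by $p_i$ lies in $P_i+E$ and misses $P_{i-1}+E$. Its volume is $\frac12\prod_{k\ge2}\sqrt{2L_k/n}$, as required. ∎

The second estimate uses the centered Macbeath region of a point $w\in\mathcal W$. Define
$$S(w)=\{s: w\pm s\in\mathcal W\},\qquad m(w)=\operatorname{vol}S(w),\qquad \omega(v)=\operatorname{vol}\{w\in\mathcal W: m(w)\le v\}.$$

**Proposition 3.** *There is $c_0=c_0(n)>0$ with the following property. Let $\mathcal C$ be compact and convex with $\operatorname{vol}\mathcal C\ge v>0$, and let*
$$Y=\{y\in\mathcal W:\operatorname{vol}\operatorname{conv}(\mathcal C\cup\{y\})>\operatorname{vol}\mathcal C+c_0v\}.$$
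*Then $\operatorname{vol}\{w\in\mathcal W\setminus\mathcal C: m(w)>v\}\le4\cdot3^n\operatorname{vol}Y$.*

*Proof.* There is $C_0=C_0(n)\ge1$ such that every convex body $P$ satisfies
$$\operatorname{vol}\{y:\operatorname{vol}\operatorname{conv}(P\cup\{y\})\le2\operatorname{vol}P\}\le C_0\operatorname{vol}P.\tag{4}$$
Indeed, by affine invariance and John's theorem we may assume $\mathbb B\subseteq P\subseteq n\mathbb B$. The hull then contains a cone of height $\|y\|$ over a unit $(n-1)$-ball, which bounds $\|y\|$. Set $c_0=1/(2^{n+2}C_0)$.

Take $w\in\mathcal W\setminus\mathcal C$ with $m(w)>v$, and choose $\nu$ with $\nu^\top w>\sigma_{\mathcal C}(\nu)$. Choose $a$ so that the cap $P=\mathcal C\cap\{x:\nu^\top x\ge a\}$ has volume $c_0v$. If $\nu^\top y\ge\nu^\top w$, then $\operatorname{conv}(P\cup\{y\})\setminus P$ is disjoint from $\mathcal C$. By (4), the points $y\in\mathcal W\setminus Y$ with $\nu^\top y\ge\nu^\top w$ therefore have volume at most $2^{-n-2}v$. By symmetry, half of $w+\frac12S(w)$ satisfies $\nu^\top y\ge\nu^\top w$. Consequently,
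$$\operatorname{vol}\big(Y\cap(w+\tfrac12S(w))\big)\ge2^{-n-2}m(w).\tag{5}$$

If $y\in w+\frac12S(w)$, then $\frac12S(w)\subseteq S(y)\subseteq\frac32S(w)$. The first inclusion follows from convexity of $S(w)$. The second follows from $w=\frac23y+\frac13(3w-2y)$ and $3w-2y\in\mathcal W$. So for a given $y$, all such points $w$ lie in $y+S(y)$ and satisfy $m(w)\ge(2/3)^nm(y)$. The integral of $1/m(w)$ over them is at most $(3/2)^n$. Dividing (5) by $m(w)$, integrating over $w$ and exchanging the integrals gives the claim. ∎

### C. Properties

The first theorem holds for every shape of $\mathcal W$. Its term $R^{-2/(n+1)}$ is the known rate for independent points [8], adapted to roll-outs. The dependence on $J$ is new.

**Theorem 1.** *Let Assumptions 1–2 hold. Then $\mathbb E[Z]\le CM^{(n+1)/(n+3)}$ and*
$$\bar\epsilon\le C\min\big\{R^{-2/(n+1)},\ (JR)^{-2/(n+3)}\big\}.$$

*Proof.* Let $0<d\le D$. By Proposition 2 with $L_k=D/d$, at most $Cd^{-(n+1)/2}$ states $y_t$ are at distance at least $d$ from $\mathcal C_{t-1}$. Given the past, $y_t$ has density at most $\rho_+$. By (3), its distance from $\mathcal C_{t-1}$ lies in $(0,d)$ with probability at most $Cd$. Thus
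$$\mathbb E[Z]\le C\big(Md+d^{-(n+1)/2}\big).$$
Taking $d=DM^{-2/(n+3)}$ bounds $\mathbb E[Z]$, and Proposition 1 gives the second term.

For the first term, consider the $R$ stored roll-outs of iteration $j$ together with the test roll-out. Call the $i$th one *isolated* if it has a state $p_i$ at distance at least $d$ from the hull of the other $R$. Let $P$ be the hull of these states $p_i$. Choose unit vectors $\nu_i$ with $\nu_i^\top(p_i-p_l)\ge d$ for $l\ne i$. The cap
$$\{p_i+b:\|b\|\le D,\ \nu_i^\top b>D-d\}$$
has volume at least $cd^{(n+1)/2}$. It lies in $P+D\mathbb B$, and it misses both $P+(D-d)\mathbb B$ and every ball $p_l+D\mathbb B$ with $l\ne i$. By (3), at most $Cd^{-(n-1)/2}$ roll-outs are isolated.

By exchangeability, the test roll-out is isolated with probability at most $Cd^{-(n-1)/2}/(R+1)$. By (3), it visits a point at distance in $(0,d)$ from the hull of the others with probability at most $Cd$. Taking $d=DR^{-2/(n+1)}$ gives $\epsilon^j\le CR^{-2/(n+1)}$. ∎

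Next, we show that for polytopic disturbances the dimension disappears from the exponent. Notice that the safe set itself may still approach a smooth body, because the points $\bar y_t$ are arbitrary.

**Theorem 2.** *Let Assumptions 1–2 hold and let $\mathcal W$ be a polytope. Then $\mathbb E[Z]\le C\sqrt M$ and $\bar\epsilon\le C(JR)^{-1/2}$.*

*Proof.* For a fixed disturbance value $z$, we count the times at which it would have caused a record:
$$\Phi(z)=\mathbb E\,\#\{t\le M:\bar y_t+z\notin\mathcal C_{t-1}\}.$$
Since $w_t$ is independent of the past, $\mathbb E[Z]=\int_{\mathcal W}\Phi(z)\rho(z)\,dz$.

Triangulate $\mathcal W$, and split each simplex according to the order of its barycentric coordinates. It suffices to bound the integral over one piece. We make an affine change of the disturbance coordinates, applying its linear part to the states and absorbing its translation in $\bar y_t$. The simplex becomes $\{z\ge0:\sum_kz_k\le1\}$ and, up to a null set, the piece becomes
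$$\Delta=\Big\{z:0<z_1\le\dots\le z_n\le1-\sum_kz_k\Big\}.$$
This changes $D$ and $\rho_\pm$ by constant factors, and we may take $D\ge1$.

Fix $z\in\Delta$ and let $\Sigma=\operatorname{diag}(z)/(2n)$. Since $\sum_kz_k\le n/(n+1)$, the ellipsoid $z+2\Sigma\mathbb B$ lies in the simplex. Call step $t$ *long* if $\Sigma^{-1}y_t$ is at distance at least $1$ from $\Sigma^{-1}\mathcal C_{t-1}$. By Proposition 2 with $L_k=2nD/z_k$, the number of long steps is at most
$$Cz_1^{-1}(z_2\cdots z_n)^{-1/2}.$$

Suppose that $\bar y_t+z\notin\mathcal C_{t-1}$, an event determined by the past. Choose a unit vector $\nu$ with $\nu^\top\Sigma^{-1}(\bar y_t+z)\ge\sigma_{\Sigma^{-1}\mathcal C_{t-1}}(\nu)$. Step $t$ is long whenever $w_t=z+\Sigma b$ with $\|b\|\le2$ and $\nu^\top b\ge1$. This has conditional probability at least $c\,z_1\cdots z_n$. The expected number of long steps is therefore at least $c\,z_1\cdots z_n\Phi(z)$, and so
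$$\Phi(z)\le\min\big\{M,\ Cz_1^{-2}(z_2\cdots z_n)^{-3/2}\big\}.$$
Using $\int_0^\infty\min\{M,a/z_1^2\}\,dz_1=2\sqrt{Ma}$, we obtain
$$\int_\Delta\Phi(z)\,dz\le C\sqrt M\prod_{k=2}^n\int_0^1z_k^{-3/4}\,dz_k\le C\sqrt M.$$
Proposition 1 completes the proof. ∎

Finally, we show that curvature is necessary for the rate $(JR)^{-2/(n+3)}$.

**Theorem 3.** *Let Assumptions 1–2 hold. For $0<v\le\operatorname{vol}\mathcal W$,*
$$\bar\epsilon\le C\Big(\omega(v)+\frac1{vJR}\Big).\tag{6}$$
*If $\mathcal W$ is not curved, then $\bar\epsilon=o((JR)^{-2/(n+3)})$ as $JR\to\infty$, uniformly over all systems and policies satisfying Assumption 2.*

*Proof.* Let $I_t$ be the indicator of $\operatorname{vol}\mathcal C_t>\operatorname{vol}\mathcal C_{t-1}+c_0v$. Since $\mathcal C_t\subseteq D\mathbb B$, we have $\sum_tI_t\le C/v$. The set $\mathcal C_{t-1}-\bar y_t$ contains a translate of $\mathcal W$, so Proposition 3 applies to it and gives
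$$\Pr(y_t\notin\mathcal C_{t-1})\le\rho_+\omega(v)+4\cdot3^n\frac{\rho_+}{\rho_-}\mathbb E[I_t].$$
Summing over $t$ and using Proposition 1 proves (6).

Let $V(w)$ be the least volume cut from $\mathcal W$ by a closed half-space containing $w$. We use two published facts. First, $V(w)\le Cm(w)$ in the interior of $\mathcal W$ [7]. Second, for every convex body [17],
$$\lim_{v\to0}v^{-2/(n+1)}\operatorname{vol}\{w\in\mathcal W:V(w)\le v\}=c_n\int_{\partial\mathcal W}\kappa^{1/(n+1)}.$$
If $\mathcal W$ is not curved, they give $\omega(v)=o(v^{2/(n+1)})$. Now take $v=\Lambda(JR)^{-(n+1)/(n+3)}$ in (6), and let first $JR$ and then $\Lambda$ tend to infinity. ∎

## IV. Sample-Based Q-function

In this section we show that iterations have the opposite effect on the Q-function. In [1], for each iteration and each time, an affine function is fitted to the $R$ realized costs-to-go by least squares, subject to lying above them. It is used on the hull of the corresponding states. The function $\tilde Q^j$ is the lower convex envelope of these pieces over iterations $1,\dots,j$, together with the value zero on $\mathcal O$.

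Suppose that $x_0^j=x_0$ for all $j$. Let $G_i^j$ be the total cost of the $i$th roll-out of iteration $j$, and let $G^j$ be that of the test roll-out. At time zero all $R$ states coincide, so the fitted value is $\max_iG_i^j$. Hence
$$\tilde Q^j\ge0,\qquad \tilde Q^j(x_0)\le H_j:=\min_{l\le j}\ \max_{i\le R}G_i^l.\tag{7}$$
We use no other property of $\tilde Q^j$. Let $\gamma^j$ be the probability that the Lyapunov inequality
$$\tilde Q^j(x_{k+1})+h(x_k,u_k)\le\tilde Q^j(x_k)\tag{8}$$
fails at some step of the test roll-out. Although $\tilde Q^j(x_0)$ is meant to estimate the worst-case cost, the following theorem shows that it ends up bounding the realized cost from below.

**Theorem 4.** *Let Assumptions 1–2 hold, fix $R$, let $x_0^j=x_0$ for all $j$, and assume that all roll-out costs lie in $[0,H]$. Then, for every $\tau>0$,*
$$\lim_{j\to\infty}\Pr\big(G^j\le\tilde Q^j(x_0)-\tau\big)=0.$$
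*Assume in addition that each $G^j$ has a density at most $\beta$, given the earlier iterations. Then $\gamma^j\to1$ and*
$$\frac1J\sum_{j=1}^J\gamma^j\ge1-2\Big(\frac{\beta H}{J}\Big)^{1/(R+1)}.$$

*Proof.* Set $H_0=H$, and let $p_j$ be the probability of $G^j\le H_{j-1}-\tau$ given the earlier iterations. The roll-outs of iteration $j$ are conditionally independent, so $H_j\le H_{j-1}-\tau$ has conditional probability $p_j^R$. Such a decrease occurs at most $H/\tau$ times. Therefore $\sum_j\mathbb E[p_j^R]\le H/\tau$. By Jensen's inequality,
$$\mathbb E[p_j]\to0,\qquad \frac1J\sum_{j=1}^J\mathbb E[p_j]\le\Big(\frac H{\tau J}\Big)^{1/R}.$$
The first claim follows from $\tilde Q^j(x_0)\le H_{j-1}$.

If (8) holds at every step, then summing it and using (7) gives $G^j\le H_{j-1}$. Under the density bound, this implies $1-\gamma^j\le\mathbb E[p_j]+\beta\tau$. Since $\tau$ is arbitrary, $\gamma^j\to1$. The choice $\beta\tau=(\beta H/J)^{1/(R+1)}$ gives the last inequality. ∎

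Under these hypotheses, keeping the average of $\gamma^j$ below $1/2$ requires $R+1\ge\log_4(J/(\beta H))$.

## V. Results for a Worst-Case System

In this section we prove that the LMPC itself attains the rates of Section III. Let Assumption 1 hold and let $J\ge2$. Define the Minkowski sum $\mathcal O=\frac43\mathcal W+(-\frac23\mathcal W)$ and its radius $r=\max_{x\in\mathcal O}\|x\|$. We study
$$x_{k+1}=-\tfrac12x_k+eu_k+w_k,\qquad |u_k|\le\eta=\frac{11r}{J},\qquad \|x_k\|_\infty\le170r.\tag{9}$$
By convexity of $\mathcal W$,
$$\mathcal W\subseteq\mathcal O,\qquad -\tfrac12\mathcal O+\mathcal W=\mathcal O,\qquad -\tfrac12\mathcal W+\mathcal W=\tfrac34\mathcal O.\tag{10}$$
Thus $\mathcal O$ is the minimal robust invariant set for $K=0$.

We run the LMPC with $N=2$, $\widetilde{\mathcal{CS}}^0=\mathcal O$ and the exploration rule (2). A roll-out ends in $\mathcal O$ or after $T\ge1$ steps, and infeasibility is handled as in Section II. The arguments below hold for any stage cost and any terminal cost that is finite on the safe set.

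### A. Exploration

Consider a trajectory of (9) from $se$ with admissible inputs. It can be written as $x_k=\hat x_k+\theta_ke$, where $|\theta_k|\le2\eta$ and $\hat x_k$ is the zero-input trajectory with the same disturbances. By (10), $\hat x_{k+2}\in\frac14\hat x_k+\frac34\mathcal O$, and
$$\hat x_k\in(-\tfrac12)^kse+\mathcal O\ \text{ for all }k,\qquad \hat x_k\in\operatorname{conv}(\mathcal O\cup\{se\})\ \text{ for even }k.\tag{11}$$
In particular, if $0\le s\le155r$, then $\|x_k\|\le167r$ and the state constraint is inactive.

Let $s_0=\max\{s:se\in\mathcal O\}\in(0,r]$. The next proposition shows that the exploration rule produces a slow and steady drift.

**Proposition 4.** *For every disturbance realization and $j=1,\dots,J$,*
$$6\eta\le s_j-s_{j-1}\le14\eta.$$
*Hence $s_j\le155r$, and Assumption 2 holds with $D=170r$.*

*Proof.* We use induction on $j$. Start from $(s_{j-1}+6\eta)e$, where $s_{j-1}+6\eta\le155r$, and apply $u_0=\eta$, $u_1=-\eta$. Then
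$$x_2\in\tfrac14s_{j-1}e+\tfrac34\mathcal O\subseteq\widetilde{\mathcal{CS}}^{j-1},$$
which proves the lower bound.

For the upper bound, consider the function $\mu\mapsto\sigma_{\mathcal O}(\mu)-s_{j-1}\mu^\top e$ on the unit sphere. It is positive at $-e$ and nonpositive at an outer normal of $\mathcal O$ at $s_0e$. Since $n\ge2$, it has a zero. As $\sigma_{\mathcal O}>0$ on the sphere, we can rescale this zero so that $\mu^\top e=1$ and $\sigma_{\mathcal O}(\mu)=s_{j-1}$.

The earlier iterations started from $s_ie$ with $0<s_i\le s_{j-1}$. We apply the first inclusion in (11) for odd $k$ and the second for even $k$. This gives $\mu^\top x\le s_{j-1}+2\eta$ on $\widetilde{\mathcal{CS}}^{j-1}$. On the other hand, from $se$ there are disturbances for which every admissible feedback yields
$$\mu^\top x_2\ge\tfrac14s+\tfrac34s_{j-1}-\tfrac32\eta.$$
Therefore $se\in\mathcal F^j$ implies $s\le s_{j-1}+14\eta$. ∎

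### B. Exit Probability

We say that $\mathcal W$ has *cap exponent* $q$ if there is a set $\Gamma\subseteq\partial\mathcal W$ of positive area whose points $p$ have unit outer normals $\nu_p$ with
$$\operatorname{vol}\{w\in\mathcal W:\nu_p^\top(p-w)\le d\}\le Cd^q\qquad\text{for all }d>0.\tag{12}$$
Every convex body has cap exponent $1$. A curved body has cap exponent $(n+1)/2$. Indeed, near a point with $\kappa>0$ the boundary is the graph of a convex function bounded below by a positive definite quadratic form. Small caps there have width $O(\sqrt d)$, so (12) holds with a constant depending on $p$. This constant is bounded on some set of positive area.

**Theorem 5.** *Let Assumption 1 hold and let $\mathcal W$ have cap exponent $q\ge1$. There is a direction $e$ such that, for all $J\ge2$ and $R\ge1$, the LMPC for system (9) satisfies*
$$\bar\epsilon\ge c\min\big\{R^{-1/q},\ (JR)^{-1/(q+1)}\big\}.$$

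*Proof.* Cover the unit sphere by finitely many spherical caps and shrink $\Gamma$. We obtain a unit vector $e$ with $-\nu_p^\top e\ge\frac12$ for all $p\in\Gamma$.

Fix $j$ with $J/2<j\le J$, so that $j\ge2$, and let $0<\xi\le\frac12$. Condition on the first disturbance of the test roll-out being
$$w=(1-\theta)p,\qquad p\in\Gamma,\quad 0\le\theta\le\xi.\tag{13}$$
Write $\nu=\nu_p$ and $\alpha=-\nu^\top e\ge\frac12$, and call $\nu^\top x$ the height of $x$. We show that the test state $x_1$ is likely to be higher than $\mathcal O$ and all stored states.

First, the height of the test state is at least $\alpha(s_j/2-\eta)-r$. By (11), the points of $\mathcal O$ and the stored states with time index $k\ne1$ have height at most $\alpha(s_j/8+2\eta)+r$. Since $s_j\ge6\eta j$ and $j\ge2$,
$$\alpha\big(\tfrac38s_j-3\eta\big)\ge\tfrac38\eta j\ge\tfrac{33}{16}r>2r.$$
All these points are therefore lower than the test state.

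Next, a stored state with time index $1$ from iteration $i\le j$ has the form $-a_ie+w'$, where $a_i=s_i/2-\pi^i(x_0^i)$. The test state is $-a_je+w$. For $i<j$, Proposition 4 gives $a_j-a_i\ge3\eta(j-i)-2\eta$. Thus $a_j-a_i\ge\eta(j-i)$ for all $i\le j$. The stored state can be as high as the test state only if
$$\nu^\top(p-w')+\tfrac12\eta(j-i)\le\nu^\top(p-w)\le r\xi.$$
Both terms on the left are nonnegative. So this requires $j-i\le\xi J$, and it requires $w'$ to lie in the cap (12) of depth $r\xi$.

At most $R(1+\xi J)$ stored disturbances are involved, and they are independent of $w$. By the union bound, the test state lies in $\widetilde{\mathcal{CS}}^j$ with conditional probability at most $CR(1+\xi J)\xi^q$. This is at most $\frac12$ for
$$\xi=c\min\big\{R^{-1/q},(JR)^{-1/(q+1)}\big\}$$
with $c$ small enough.

Finally, the points (13) fill a fraction $1-(1-\xi)^n\ge\xi$ of the cone $\{tp:0\le t\le1,\ p\in\Gamma\}$, which has positive volume. Hence $\epsilon^j\ge c\xi$. This holds for at least half of the iterations. ∎

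### C. Worst-Case Rates

Fix the disturbance distribution, $T\ge1$ and $D\ge170r$. Table I gives the order of the supremum of $\bar\epsilon$ over all systems and policies satisfying Assumption 2. In each row, the LMPC for system (9) attains this order.

**Table I.** Worst-case average exit probability, for $J\ge2$.

| Disturbance set | Range | Order of $\bar\epsilon$ |
|---|---|---|
| Polytope | $J\ge R$ | $(JR)^{-1/2}$ |
| $l$-dimensional ball times $[-1,1]^{n-l}$, $2\le l<n$ | $J\ge R$ | $(JR)^{-2/(l+3)}$ |
| Curved | all $J,R$ | $\min\{R^{-2/(n+1)},(JR)^{-2/(n+3)}\}$ |

The first and last rows follow from Theorems 1, 2 and 5. In the middle row, the round part of the boundary gives cap exponent $q=(l+1)/2$. Writing $w'$ for the component of $w$ in the unit $l$-ball, we have
$$m(w)\ge c\,(1-\|w'\|)^q\prod_{k>l}(1-|w_k|).$$
Since $q>1$, integration gives $\omega(v)\le Cv^{1/q}$. Then (6) with $v=c(JR)^{-q/(q+1)}$ matches Theorem 5.

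**Remark 1.** These are worst-case rates. The input bound in (9) depends on $J$, and a particular system may converge faster. For polytopes with $J$ much smaller than $R$, our upper and lower bounds do not match.

## VI. Conclusions

In this paper we asked whether iterations can replace roll-outs in sample-based LMPC. Under Assumptions 1–2, they can for the safe set. When $J\ge R$, the worst-case average exit probability has order $(JR)^{-1/2}$ for polytopic disturbances and $(JR)^{-2/(n+3)}$ for curved ones. Both rates are slower than those for independent samples, and the exploration rule of the LMPC is enough to cause this loss. For the Q-function of a repeated task with bounded costs, they cannot: with $R$ fixed, the minimum over iterations turns its initial value into an asymptotic lower bound on the realized cost. The sharp rate for polytopic disturbances with many roll-outs and few iterations remains open.
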